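# Minimax rates for nonparametric multivariate mixtures without separation or identifiability conditions

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study mixtures of at most $p$ subpopulations, in each of which the $k$ coordinates of a data vector are independent. The subpopulations may be arbitrarily rare or close together, and need not be identifiable. Error is measured by the Kolmogorov distance between marginal distributions, averaged over coordinates and over optimally matched subpopulations. For fixed $p\geqslant2$ we prove that the minimax risk from $n$ observations is of exact order
$$n^{-1/2}+(nk)^{-1/4}+k^{-1/2}n^{-1/(4p-2)}+k^{-1},$$
uniformly in $n$ and $k$. The problem therefore becomes easier as dimension increases, and root-$n$ accuracy is attainable uniformly over all such mixtures precisely when $k$ is at least of order $n$. We also find the exact rate for Hölder-smooth marginal densities under averaged $L_1$ loss. When $p$ may grow, the distributions can be estimated with uniformly vanishing risk if and only if $p=o(n)$ and $\log p=o(k)$.

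*Some key words*: Curse of dimensionality; Independent marginals; Latent class model; Minimum distance estimation; Nonparametric density estimation; Wasserstein distance.

## 1. INTRODUCTION

Consider $n$ independent $k$-vectors drawn from a population made up of at most $p$ classes. Class membership is not recorded, and within each class the coordinates are independent. We wish to recover the class proportions and marginal distributions without parametric assumptions. Hall & Zhou (2003) treated two classes. Hall et al. (2005) obtained root-$n$ consistency for general $p$ once $k$ exceeds a threshold $k_p$, and read this as a reversal of the curse of dimensionality.

Their argument inverts a birational map, and so excludes an exceptional set of mixtures. That set is nonempty for every $k$, since classes that differ in a single coordinate can never be recovered. Subsequent theory has generally avoided it through rank or separation conditions, with error bounds that deteriorate as those conditions weaken. Such conditions concern the unknown classes themselves. They are least convincing when there are many weakly informative coordinates, as with genetic markers. It is therefore natural to ask whether dimension helps when no such condition is imposed, and by how much.

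This paper answers that question. We match true and estimated classes by optimal transport, and average the Kolmogorov errors of the marginals. For fixed $p\geqslant 2$, the minimax risk over all mixtures is of order
$$n^{-1/2}+(nk)^{-1/4}+k^{-1/2}n^{-1/(4p-2)}+k^{-1}. \tag{1·1}$$
The first term would be incurred even if the class labels were observed. The second is the cost of finding the directions in which the classes differ, and the third is the cost of resolving classes that overlap. The fourth is the entire cost of nonidentifiability. Each of the last three decreases with $k$, and when $k\geqslant n$ the labels are worth at most a constant factor.

The same holds, with different exponents, for densities, including the case of independence between known blocks. If there are $k$ blocks of dimension $d$, with $\beta$-Hölder densities on the unit cube, the minimax averaged $L_1$ risk is of order
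$$n^{-\beta/(2\beta+d)}+(nk)^{-\beta/(4\beta+d)}+k^{-1/2}n^{-1/(4p-2)}+k^{-1}. \tag{1·2}$$
For distributions we also allow $p$ to grow. Uniform consistency is then possible exactly when $n/p$ and $k/\log p$ both diverge.

There are three steps in the proof of (1·1) and (1·2). Pairwise moments locate a $p$-dimensional space near which the classes must lie. The coordinates are then divided into $2p-1$ groups, each carrying a copy of the geometry of that space. Finally, a moment inequality recovers the mixture from sums taken over these groups. The distributions of the sums are unknown and vary between classes, so deconvolution is unavailable, and their conditional independence takes its place.

The scope of the results should be noted. The loss is an average over coordinates, and does not control every individual marginal. For fixed $k$ the minimax risk does not tend to zero, which is compatible with root-$n$ consistency at each regular mixture. The bound $p$ and, for densities, the smoothness class are taken as known, and the constants in (1·1) and (1·2) depend on them. Our estimators involve nonconvex minimisation, and we make no claim about computational efficiency.

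Among earlier contributions, Allman et al. (2009) showed that three coordinates give identifiability when the class marginals are linearly independent. Bonhomme et al. (2016) and Gassiat et al. (2018) developed estimators under conditions of that kind. Tahmasebi et al. (2018) and Gordon et al. (2024) assumed instead that $2p-1$ coordinates each separate all the classes. Lyu & Yang (2025) studied high-dimensional nonparametric mixtures, recovering components under an incoherence condition. They, Chhor et al. (2024) and Tang et al. (2026) also gave rates for the mixture distribution itself, a problem in which the classes need not be recovered. Li et al. (2015) obtained transport bounds without separation when the coordinates are identically distributed within classes.

Transport distances between mixing distributions were studied by Nguyen (2013), and the exponent $1/(4p-2)$ was found in univariate parametric models by Heinrich & Kahn (2018); see also Wu & Yang (2020). The work closest to ours is that of Doss et al. (2023). For Gaussian location mixtures with known covariance, bounded centres and $k\leqslant n$, they obtained the Euclidean rate $(k/n)^{1/4}+n^{-1/(4p-2)}$. We borrow their plan of estimating a subspace first. Dividing their rate by $k^{1/2}$ gives the two middle terms of (1·1), so those terms are not made worse by leaving the marginals unspecified.

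## 2. DETERMINISTIC RECOVERY WITHOUT SEPARATION

### 2·1. *Mixing distributions and scores*

Write the distribution of a data vector $X$ as
$$\pi_1\prod_{i=1}^kF_{1i}+\ldots+\pi_p\prod_{i=1}^kF_{pi}, \tag{2·1}$$
where the $\pi_j$ are nonnegative and sum to 1. A class is a vector $\theta=(\theta_1,\ldots,\theta_k)$ of probability measures. The mixing distribution $G$ puts mass $\pi_j$ on the class $(F_{j1},\ldots,F_{jk})$. We treat two cases together.

In the *distribution case* the $\theta_i$ are arbitrary distributions on $\mathbb R$. Finite signed measures are given the norm $\|\mu\|=\sup_x|\mu(-\infty,x]|$.

In the *density case* each $\theta_i$ has a density on $[0,1]^d$ whose Hölder norm of order $\beta>0$ is at most $B$, where $B>1$. Here $\|\cdot\|$ is the norm of $L_1[0,1]^d$, and we identify a measure with its density.

In either case let $\mathcal G$ be the set of all mixing distributions with at most $p$ atoms. Let $\mathcal V$ be the space of $k$-tuples $v=(v_1,\ldots,v_k)$ from the relevant normed space, and put $|v|=\sum_i\|v_i\|$ and $|v|_\infty=\max_i\|v_i\|$. Define
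$$W(G,G')=\min E|\theta-\theta'|,\qquad \ell(G,G')=k^{-1}W(G,G'),$$
the minimum being over joint distributions with $\theta\sim G$ and $\theta'\sim G'$. The minimax risk is
$$R=\inf_{\hat G}\sup_{G\in\mathcal G}E\,\ell(\hat G,G).$$

This loss controls both marginals and proportions. Measure the distance between classes by $k^{-1}|\cdot|$, and write $\ell=\ell(\hat G,G)$. Some atom of $\hat G$ lies within $\ell/\pi_j$ of the $j$th class. If that class is at distance at least $\lambda$ from the others, the mass given by $\hat G$ to the open ball of radius $\lambda/2$ about it differs from $\pi_j$ by at most $2\ell/\lambda$.

A *score* is a linear functional $s$ on $\mathcal V$ of norm at most 1. Every score has the form
$$s(v)=\sum_is_i(v_i),\qquad s_i(v_i)=\int s_i\,dv_i,$$
for Borel functions with $|s_i|\leqslant1$. In the density case this is the duality between $L_1$ and $L_\infty$. In the distribution case, define $s_i(x)$ by applying the $i$th functional to the point mass $\delta_x$. For $x_1<x_2<\ldots$, finite sums $\sum_m\pm(\delta_{x_m}-\delta_{x_{m+1}})$ have norm at most 1, so $s_i$ has total variation at most 1. The integral representation then follows from the Glivenko–Cantelli theorem and the law of large numbers.

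If $\chi$ has Lipschitz constant $\varepsilon$ on $[-1,1]$, then
$$\Big|\int\chi(s_i)\,d(\theta_i-\theta_i')\Big|\leqslant\varepsilon\|\theta_i-\theta_i'\|. \tag{2·2}$$
Indeed, $\chi(s_i)$ has total variation at most $\varepsilon$ in the distribution case, and $|\chi(s_i)-\chi(0)|\leqslant\varepsilon$ in the density case.

For $A\subseteq\{1,\ldots,k\}$ put $s_A(v)=\sum_{i\in A}s_i(v_i)$. Throughout, $r=2p-1$. Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $p$ and, in the density case, on $\beta$, $d$ and $B$.

### 2·2. *Reduction to $2p-1$ sums*

Fix a subspace $L\subset\mathcal V$ of dimension at most $p$. Let $\rho(v)$ be the distance from $v$ to $L$, and put $\rho(G)=\int\rho\,dG$. Classes that lie near $L$ can be distinguished using any one of $r$ disjoint groups of coordinates. All proofs are in the Appendix.

LEMMA 1. *There exist a set $\mathcal S$ of at most $p^3$ scores, and a partition $A_1,\ldots,A_r$ of $\{1,\ldots,k\}$ into possibly empty sets, both depending only on $L$ and $p$, with the following property. For any $G,G'\in\mathcal G$, some $s\in\mathcal S$ satisfies*
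$$|\theta-\theta'|\leqslant C_0\{|s_{A_a}(\theta-\theta')|+1+\rho(\theta)+\rho(\theta')\} \tag{2·3}$$
*for all $1\leqslant a\leqslant r$, all atoms $\theta$ of $G$ and all atoms $\theta'$ of $G'$. The constant $C_0\geqslant1$ depends only on $p$.*

For $s\in\mathcal S$ define the $r$-vector $Z^s$ by $Z^s_a=\sum_{i\in A_a}s_i(X_i)$. Its entries are independent within each class. Let $\Phi^s_G$ be its distribution function under (2·1), and put
$$\Delta(G,G')=\max_{s\in\mathcal S}\sup_{z\in\mathbb R^r}|\Phi^s_G(z)-\Phi^s_{G'}(z)|.$$

### 2·3. *An inversion inequality*

Given $G$, $G'$ and a real function $h$ of the class, write
$$W(h)=\min E|h(\theta)-h(\theta')|=\int|G(h\leqslant t)-G'(h\leqslant t)|\,dt,$$
where the minimum is again over couplings of $G$ and $G'$. The next lemma is the source of the exponent $1/(4p-2)$.

LEMMA 2. *If $G$ and $G'$ each have at most $p$ atoms, and $g_1,\ldots,g_r$ take values in $[0,1]$, then*
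$$\prod_{a=1}^rW(g_a)\leqslant C\max_{T\subseteq\{1,\ldots,r\}}\Big|\int\prod_{a\in T}g_a\,d(G-G')\Big|.$$

When the $g_a$ coincide this is, apart from the constant, the moment comparison of Wu & Yang (2020). When the right-hand side vanishes it follows from the splitting theorem of Lovitz & Petrov (2023). We need it for unequal functions and inexact moments, in order to prove the following bound.

THEOREM 1. *Put $\omega(x)=kx+k^{1/2}x^{1/r}$. For every subspace $L$ of dimension at most $p$, and all $G,G'\in\mathcal G$,*
$$W(G,G')\leqslant C\,[\,1+\rho(G)+\rho(G')+\omega\{\Delta(G,G')\}\,].$$

Thus, once $L$ has been found, it suffices to match a bounded number of $r$-variate distribution functions, however large $k$ may be.

## 3. ESTIMATING THE PROPORTIONS, DISTRIBUTIONS AND DENSITIES

### 3·1. *Estimators of proportions and distributions*

Denote the data by $X_m=(X_{m1},\ldots,X_{mk})$, for $1\leqslant m\leqslant n$. We use the first $n_1=\lfloor n/2\rfloor$ observations to choose $L$. Put $Y_{mi}=\delta_{X_{mi}}$ and $Y_m=(Y_{m1},\ldots,Y_{mk})\in\mathcal V$, and let $H_n$ be the empirical distribution of $Y_1,\ldots,Y_{n_1}$. For finitely supported distributions $H$ and $H'$ on $\mathcal V$, define
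$$\Gamma(H,H')=\sup_{s,t}\Big|\int\sum_{i\neq i'}s_i(v_i)\,t_{i'}(v_{i'})\,d(H-H')(v)\Big|,$$
the supremum being over pairs of scores. Omitting the terms with $i=i'$ removes the unknown within-class variances.

Let $\mathcal C$ be the set of $v$ for which each $v_i$ is a probability measure on $\{X_{1i},\ldots,X_{n_1i}\}$. Choose $\tilde H$ to minimise $\Gamma(H,H_n)$, to within 1, among distributions $H$ on $\mathcal C$ having at most $p$ atoms. Take $L$ to be the span of the atoms of $\tilde H$, and construct $\rho$, $\mathcal S$ and $A_1,\ldots,A_r$ as in § 2·2.

From the remaining observations compute the empirical distribution function $\hat\Phi^s$ of $Z^s$, and put
$$\hat\Delta(G')=\max_{s\in\mathcal S}\sup_z|\Phi^s_{G'}(z)-\hat\Phi^s(z)|.$$
Our estimator $\hat G$ minimises, to within 1,
$$\rho(G')+\omega\{\hat\Delta(G')\} \tag{3·1}$$
over $G'\in\mathcal G$. Its masses and atoms estimate the proportions and marginal distributions. No threshold has to be selected.

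THEOREM 2. *In the distribution case, for each $p\geqslant2$ and all $n\geqslant2$ and $k\geqslant1$,*
$$R\asymp n^{-1/2}+(nk)^{-1/4}+k^{-1/2}n^{-1/(4p-2)}+k^{-1},$$
*where the ratio of the two sides lies between positive constants depending only on $p$. The estimator $\hat G$ attains this rate.*

### 3·2. *Estimators of densities*

Divide $[0,1]^d$ into $D=N^d$ congruent cubes, where
$$N=\big\lceil\min\{n^{1/(2\beta+d)},(nk)^{1/(4\beta+d)}\}\big\rceil. \tag{3·2}$$
Let $\mathcal P$ be the space of functions that are polynomials of degree less than $\beta$ on each cube, and let $K_N$ be the kernel of the orthogonal projection on to $\mathcal P$. By scaling, $K_N(x,x)\leqslant CD$ and $\kappa=\sup_x\|K_N(\cdot,x)\|\leqslant C$.

Put $Y_{mi}=K_N(\cdot,X_{mi})$ and $\mathcal C=\{v\in\mathcal P^k:|v|_\infty\leqslant\kappa\}$. Then define $\hat G$ as in § 3·1, using the norm and the set $\mathcal G$ of the density case.

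THEOREM 3. *In the density case, for each $p\geqslant2$ and all $n\geqslant2$ and $k\geqslant1$,*
$$R\asymp n^{-\beta/(2\beta+d)}+(nk)^{-\beta/(4\beta+d)}+k^{-1/2}n^{-1/(4p-2)}+k^{-1},$$
*with constants depending only on $p$, $\beta$, $d$ and $B$. The estimator $\hat G$ attains this rate.*

When $k$ is of smaller order than $n^{2\beta/(2\beta+d)}$, the bandwidth $1/N$ is of larger order than the conventional one. The reason is that smoothing must also make the differences between classes detectable.

## 4. THE EFFECT OF DIMENSION

### 4·1. *A fixed number of classes*

Theorem 2 gives four regimes, the second of which disappears when $p=2$.

| Dimension | Minimax risk | Limiting factor |
|---|---|---|
| $k\leqslant n^{1/(2p-1)}$ | $k^{-1}$ | Nonidentifiability |
| $n^{1/(2p-1)}\leqslant k\leqslant n^{(2p-3)/(2p-1)}$ | $k^{-1/2}n^{-1/(4p-2)}$ | Overlap of classes |
| $n^{(2p-3)/(2p-1)}\leqslant k\leqslant n$ | $(nk)^{-1/4}$ | Unknown directions |
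| $k\geqslant n$ | $n^{-1/2}$ | Ordinary sampling error |

If the labels were observed, the minimax rates would be $n^{-1/2}$ for distributions and $n^{-\beta/(2\beta+d)}$ for densities. Without labels, these rates are attainable uniformly over $\mathcal G$ if and only if $k$ is at least of order $n$ and $n^{2\beta/(2\beta+d)}$, respectively. Neither order depends on $p$.

### 4·2. *A growing number of classes*

By counting equations, Hall et al. (2005) showed that their threshold $k_p$ is at least of order $\log p$. Their upper bound was of order $p\log p$, and Allman et al. (2009) obtained the order $\log p$ for generic identifiability of binary mixtures. The logarithmic order also governs estimation when no mixture is excluded.

THEOREM 4. *In the distribution case there are absolute constants $c,C>0$ such that, for all $n,p\geqslant2$ and $k\geqslant1$,*
$$c\min\Big\{1,\Big(\frac pn\Big)^{1/2}+\frac{\log p}k\Big\}\leqslant R\leqslant C\Big\{\Big(\frac pn\Big)^{1/4}+\Big(\frac{\log p}k\Big)^{1/2}\Big\}.$$
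*Hence, along any sequence of values of $(n,k,p)$, we have $R\to0$ if and only if $p/n\to0$ and $(\log p)/k\to0$.*

We do not determine the exact rate when $p$ grows.

## APPENDIX

### *Proofs*

We start with a standard rounding argument, of the type used by Beck & Fiala (1981).

LEMMA A1. *Given $x_1,\ldots,x_k\in[-1,1]^m$ and an integer $q\geqslant1$, there is a partition $A_1,\ldots,A_q$ of $\{1,\ldots,k\}$ such that, for each $a$, every entry of $q\sum_{i\in A_a}x_i-\sum_ix_i$ is at most $q^2m$ in absolute value.*

*Proof.* Consider nonnegative arrays $(y_{ia})$ with $\sum_ay_{ia}=1$ for each $i$ and $\sum_iy_{ia}x_i=q^{-1}\sum_ix_i$ for each $a$. They form a nonempty polytope, a vertex of which has at most $k+qm$ nonzero entries. At such a vertex, at most $qm$ indices $i$ are shared between groups. Assigning those indices arbitrarily changes each entry of each group sum by at most $qm$. □

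*Proof of Lemma* 1. Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm 1. Together with the Hahn–Banach theorem, it gives scores $s^1,\ldots,s^p$, some possibly zero, with $|v|\leqslant\sum_j|s^j(v)|$ on $L$. Approximating $\theta$ and $\theta'$ by nearest points of $L$, we obtain
$$|\theta-\theta'|\leqslant\sum_j|s^j(\theta-\theta')|+(p+1)\{\rho(\theta)+\rho(\theta')\}. \tag{A1}$$

Let $\mathcal S$ consist of the scores $p^{-1}\sum_j(t/p^3)^{j-1}s^j$, for $t=1,\ldots,p^3$. Any $p$ of the coefficient vectors form a nonsingular Vandermonde matrix. Hence there is $c>0$ such that, for each $v\in\mathcal V$, the inequality $|s(v)|\geqslant c\sum_j|s^j(v)|$ fails for at most $p-1$ values of $t$. There are at most $p^2$ differences between an atom of $G$ and an atom of $G'$, so some $s\in\mathcal S$ satisfies this inequality for all of them.

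Next take an Auerbach basis $\{f^j\}$ of $L$ for the norm $|\cdot|_\infty$. Apply Lemma A1, with $q=r$, to the vectors $x_i$ whose entries are $s_i(f^j_i)$, indexed by $s\in\mathcal S$ and $j$. The resulting partition satisfies $|rs_{A_a}(v)-s(v)|\leqslant C|v|_\infty$ for all $v\in L$ and $s\in\mathcal S$. A nearest point $v\in L$ to a class $\theta$ has $|v|_\infty\leqslant1+\rho(\theta)$. Therefore
$$|rs_{A_a}(\theta)-s(\theta)|\leqslant C\{1+\rho(\theta)\}.$$
Combining this with (A1) and the choice of $s$ proves (2·3). □

*Proof of Lemma* 2. List the atoms of $G$ and then those of $G'$, allowing repetitions and zero masses, and put $u=(\pi_1,\ldots,\pi_p,-\pi_1',\ldots,-\pi_p')^{\rm T}$. Let $\Lambda_a$ be the diagonal matrix of the values $g_{a1},\ldots,g_{a,2p}$ of $g_a$ at these atoms. Let $\tau$ be the maximum in the statement of the lemma. In this proof, norms are Euclidean or spectral.

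Define $M_0=u$ and $M_t=(M_{t-1},\Lambda_tM_{t-1})$. These are weighted versions of the Hadamard extensions used by Gordon et al. (2024). Let $\sigma_t$ be the $(t+1)$th largest singular value of $M_t$. Every column sum of $M_t$ is at most $\tau$ in absolute value, so $\|1^{\rm T}M_t\|\leqslant C\tau$. As $M_r$ has $r+1$ rows, it follows that $\sigma_r\leqslant C\tau$. Also $\sigma_0\geqslant p^{-1/2}$, and $\sigma_t\leqslant C$ for all $t$. We shall show that
$$W(g_t)\,\sigma_{t-1}\leqslant C(\sigma_t+\tau)\qquad(1\leqslant t\leqslant r). \tag{A2}$$
Since $W(g_t)\leqslant1$, this gives $\sigma_t+\tau\geqslant cW(g_t)(\sigma_{t-1}+\tau)$, and iteration proves the lemma.

In proving (A2) we may assume that $W(g_t)>0$ and $\sigma_t<\sigma_{t-1}/2$. Put $\varepsilon=(\sigma_t+\tau)/\sigma_{t-1}$. Let $P$ be the orthogonal projection on to the first $t$ left singular vectors of $M_t$. Then
$$\|(I-P)M_{t-1}\|\leqslant\sigma_t,\qquad\|(I-P)\Lambda_tM_{t-1}\|\leqslant\sigma_t,\qquad\|(I-P)u\|\leqslant\sigma_t.$$
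The $t$th singular value of $PM_{t-1}$ is at least $\sigma_{t-1}/2$. Its pseudoinverse $Q$ therefore satisfies $PM_{t-1}Q=P$ and $\|Q\|\leqslant2/\sigma_{t-1}$, whence $\|P-M_{t-1}Q\|\leqslant2\varepsilon$. Consequently
$$\|(I-P)\Lambda_tP\|\leqslant4\varepsilon,\qquad\|1^{\rm T}P\|\leqslant C\varepsilon.$$
Since $\Lambda_t$ is symmetric, $\|\Lambda_tP-P\Lambda_t\|\leqslant8\varepsilon$. In terms of entries,
$$|g_{tj}-g_{tl}|\,|P_{jl}|\leqslant8\varepsilon. \tag{A3}$$

By the integral formula for $W(g_t)$, there is a gap of length $\gamma\in(0,1]$ between consecutive values of $g_t$ such that $\gamma|1^{\rm T}Ju|\geqslant W(g_t)/r$. Here $J$ is the diagonal matrix indicating the atoms below the gap. By (A3), $\|JP-PJ\|\leqslant C\varepsilon/\gamma$. Hence
$$|1^{\rm T}Ju|\leqslant|1^{\rm T}J(I-P)u|+|1^{\rm T}(JP-PJ)u|+|1^{\rm T}PJu|\leqslant C\varepsilon/\gamma.$$
Thus $W(g_t)\leqslant C\varepsilon$, which is (A2). □

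*Proof of Theorem* 1. Write $W=W(G,G')$, $\Delta=\Delta(G,G')$ and $\eta=1+\rho(G)+\rho(G')$. We may assume that $W\geqslant2C_0\eta$. Take $s$ from Lemma 1, and put $Z_a=Z^s_a$ and $z_a(\theta)=s_{A_a}(\theta)$. Within class $\theta$, the variable $Z_a$ has mean $z_a(\theta)$ and variance at most $k$. Integrating (2·3) against a coupling that is optimal for $z_a$ gives $W(z_a)\geqslant W/(2C_0)$ for every $a$.

*Step* 1: *Choice of intervals.* Put $K=16pC_0$. For a given $a$, form the union of the closed intervals of radius $Kk^{1/2}$ centred at the values of $z_a$ at the atoms of $G$ and $G'$. Call its connected components *clusters*, and the bounded intervals between them *gaps*. There are fewer than $4p$ clusters and gaps, and they cover the support of the integrand in $W(z_a)$. One of them, $I_a$ say, therefore contributes at least $2W/K$ to that integral.

Let $\psi_a(z)$ be the point of the closure of $I_a$ nearest to $z$. Then
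$$W\{\psi_a(z_a)\}=\int_{I_a}|G(z_a\leqslant t)-G'(z_a\leqslant t)|\,dt\geqslant2W/K. \tag{A4}$$
The endpoints of $I_a$ divide the line into three pieces, on each of which $\psi_a$ is affine. At every atom, $z_a$ is at least $Kk^{1/2}$ from both endpoints.

*Step* 2: *The effect of within-class variation.* Put $h_a(\theta)=E_\theta\psi_a(Z_a)$ and $e_a=h_a-\psi_a(z_a)$. The variance bound gives $|e_a|\leqslant k^{1/2}$. We claim that any two atoms satisfy
$$|e_a(\theta)-e_a(\theta')|\leqslant|\theta-\theta'|/K. \tag{A5}$$
If $z_a(\theta)$ and $z_a(\theta')$ lie in different pieces, then $|\theta-\theta'|\geqslant2Kk^{1/2}$, and (A5) follows.

Suppose they lie in the same piece. Let $\chi$ be $\psi_a$ minus the affine function that agrees with it on that piece. Then $\chi$ has Lipschitz constant 1, vanishes on the piece, and satisfies $e_a=E\chi(Z_a)$ at both atoms. For $0\leqslant t\leqslant 1$ let $E_t$ denote expectation under the product of the measures $(1-t)\theta_i+t\theta_i'$. We have
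$$\frac d{dt}E_t\chi(Z_a)=\sum_{i\in A_a}\int\chi_i(s_i)\,d(\theta_i'-\theta_i),\qquad\chi_i(y)=E_t\chi\{Z_a-s_i(X_i)+y\}.$$
The mean $E_tZ_a$ lies between $z_a(\theta)$ and $z_a(\theta')$. For $|y|\leqslant1$, the argument of $\chi$ therefore stays in the piece unless $|Z_a-E_tZ_a|\geqslant Kk^{1/2}-2$. By Chebyshev's inequality this event has probability at most $(K-2)^{-2}\leqslant1/K$. So $\chi_i$ has Lipschitz constant at most $1/K$ on $[-1,1]$. Applying (2·2) and integrating over $t$ proves (A5).

*Step* 3: *Some $I_a$ is a gap.* The function $G(z_a\leqslant t)-G'(z_a\leqslant t)$ is then constant on $I_a$. By (A4) and (A5),
$$\frac{2W}K\leqslant\Big|\int\psi_a(z_a)\,d(G-G')\Big|\leqslant\Big|\int h_a\,d(G-G')\Big|+\frac WK.$$
The last integral is the difference between the expectations of $\psi_a(Z_a)$ under the two mixtures. It is at most $|I_a|\Delta\leqslant2k\Delta$ in absolute value. Hence $W\leqslant2Kk\Delta$.

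*Step* 4: *Every $I_a$ is a cluster.* Now $2Kk^{1/2}\leqslant|I_a|\leqslant4pKk^{1/2}$. For atoms $\theta$ of $G$ and $\theta'$ of $G'$ we claim that
$$|\psi_a\{z_a(\theta)\}-\psi_a\{z_a(\theta')\}|\leqslant2|h_a(\theta)-h_a(\theta')|+1+\rho(\theta)+\rho(\theta'). \tag{A6}$$
If both means lie in the same outer piece, the left-hand side is zero. If they lie in different pieces, it is at least $Kk^{1/2}$, and so at least twice $|e_a(\theta)-e_a(\theta')|$, which gives (A6). If both lie in $I_a$, then (A5), (2·3) and $C_0/K\leqslant\frac12$ give
$$|e_a(\theta)-e_a(\theta')|\leqslant\tfrac12\{|z_a(\theta)-z_a(\theta')|+1+\rho(\theta)+\rho(\theta')\},$$
and (A6) again follows.

Integrating (A6) against a coupling that is optimal for $h_a$, and using (A4), we find that $2W/K\leqslant2W(h_a)+\eta$ for every $a$. Put
$$g_a(\theta)=|I_a|^{-1}\int_{I_a}\mathrm{pr}_\theta(Z_a\leqslant t)\,dt.$$
Then $h_a+|I_a|g_a$ is constant, so $W(h_a)\leqslant Ck^{1/2}W(g_a)$. Because the $Z_a$ are independent within classes, $\int\prod_{a\in T}g_a\,d(G-G')$ is an average of values of $\Phi^s_G-\Phi^s_{G'}$, with the arguments outside $T$ sent to infinity. Its absolute value is at most $\Delta$. Lemma 2 now gives $\min_aW(g_a)\leqslant C\Delta^{1/r}$, and hence $W\leqslant C(\eta+k^{1/2}\Delta^{1/r})$. □

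In the next lemma, put $D=1$ and $b=0$ in the distribution case, and $D=N^d$ and $b=N^{-\beta}$ in the density case.

LEMMA A2. *If the data are generated by $G\in\mathcal G$, the subspace chosen in § 3 satisfies*
$$E\rho(G)\leqslant C\{1+k^{3/4}(D/n)^{1/4}+k(D/n)^{1/2}+kb\}.$$

*Proof.* Since $n_1\asymp n$, we write $n$ for $n_1$. Let $n^{(j)}$ be the number of observations from class $j$, and let $\xi_m$ be $Y_m$ minus its expectation given the class label. Given the labels, the $\xi_{mi}$ are independent and centred, with $\|\xi_{mi}\|\leqslant C$. For each class that is represented in the sample, let $\bar Y_j$ and $\bar\xi_j$ denote the within-class averages. Let $H^0$ put mass $n^{(j)}/n$ at $\bar Y_j$, and note that $\bar Y_j\in\mathcal C$.

*Step* 1: *Comparison of $H^0$ and $G$.* Given the labels, $E\|\bar\xi_{ji}\|^2\leqslant CD/n^{(j)}$. This follows from the Dvoretzky–Kiefer–Wolfowitz inequality in the distribution case. In the density case, bound the $L_1$ norm by the $L_2$ norm and use $K_N(x,x)\leqslant CD$. The class mean of $Y_{mi}$ is within $Cb$ of the corresponding marginal; for densities this is Taylor's theorem and the optimality of the $L_2$ projection. Since also $E\sum_j|n^{(j)}/n-\pi_j|\leqslant(p/n)^{1/2}$, we obtain
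$$EW(G,H^0)\leqslant Ck\{(D/n)^{1/2}+b\},\qquad E\sum_j\frac{n^{(j)}}n|\bar\xi_j|^2\leqslant\frac{Ck^2D}n. \tag{A7}$$

*Step* 2: *Cross moments of the noise.* We show that, given the labels, each $A\subseteq\{1,\ldots,k\}$ satisfies
$$E\sup_{s,t}\Big|\sum_ms_A(\xi_m)\,t_{A^c}(\xi_m)\Big|\leqslant Ck\{(nkD)^{1/2}+kD\}. \tag{A8}$$

In the density case, the scores act on a space of dimension at most $CkD$. The unit ball of its dual has a $\frac14$-net with at most $e^{CkD}$ points, and the supremum is at most twice the maximum over pairs from that net. For fixed $s$ and $t$, the two factors in each summand are independent, centred and sub-Gaussian with norm at most $Ck^{1/2}$. Their product is centred and subexponential with norm at most $Ck$. Bernstein's inequality and a union bound give (A8).

In the distribution case, put $V_i(u)=\|\sum_mu_m\xi_{mi}\|$ for $u\in\mathbb R^n$. Its sub-Gaussian norm is at most $C|u|_2$. To see this, symmetrise and condition on the data. The supremum over half-lines is then bounded by a maximum of partial sums of the independent variables $\pm u_m$, to which the inequalities of Lévy and Hoeffding apply.

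The $V_i$ are independent random seminorms, so $|V_i(u)-V_i(u')|\leqslant V_i(u-u')$. Hence, if $S_A=\sum_{i\in A}V_i$, the increments of $S_A-ES_A$ have sub-Gaussian norm at most $Ck^{1/2}|u-u'|_2$. Also $ES_A(u)\leqslant Ck|u|_2$.

Let $w(U)=E\sup_{u\in U}\zeta^{\rm T}u$, where $\zeta$ is a standard normal vector. Talagrand's comparison inequality (Vershynin, 2018, Corollary 8.6.3) states that a centred process on $U$, whose increments have sub-Gaussian norm at most $\lambda|u-u'|_2$, has expected supremum at most $C\lambda w(U)$. Thus, for bounded $U$ containing the origin,
$$E\sup_{u\in U}S_A(u)\leqslant Ck\sup_{u\in U}|u|_2+Ck^{1/2}w(U). \tag{A9}$$

Take $U$ to be the set of vectors with entries $t_{A^c}(\xi_m)$, as $t$ ranges over scores. This set is independent of $S_A$, and the supremum in (A8) equals $\sup_US_A$. By duality,
$$\sup_{u\in U}|u|_2=\sup_{|u|_2\leqslant1}S_{A^c}(u),\qquad w(U)=E_\zeta S_{A^c}(\zeta).$$
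The first quantity has expectation at most $C\{k+(kn)^{1/2}\}$, by (A9) applied to $A^c$ and the unit ball. The second has expectation at most $Ckn^{1/2}$. Applying (A9) conditionally on $U$ proves (A8).

*Step* 3: *The first-stage criterion.* The within-class sum of squares identity gives
$$\int\sum_{i\neq i'}s_i(v_i)t_{i'}(v_{i'})\,d(H_n-H^0)=\frac1n\sum_m\sum_{i\neq i'}s_i(\xi_{mi})t_{i'}(\xi_{mi'})-\sum_j\frac{n^{(j)}}n\sum_{i\neq i'}s_i(\bar\xi_{ji})t_{i'}(\bar\xi_{ji'}).$$
The first term on the right is four times the average, over all subsets $A$, of $n^{-1}\sum_ms_A(\xi_m)t_{A^c}(\xi_m)$. It is controlled by (A8), and the second term by (A7). The definition of $\tilde H$ implies that $\Gamma(\tilde H,H^0)\leqslant2\Gamma(H_n,H^0)+1$. Therefore
$$E\Gamma(\tilde H,H^0)\leqslant C\{1+k^{3/2}(D/n)^{1/2}+k^2D/n\}. \tag{A10}$$

*Step* 4: *Distance from the subspace.* Fix $j$. By the Hahn–Banach theorem there is a score $s$ that vanishes on $L$ and has $s(\bar Y_j)=\rho(\bar Y_j)$. Lemma A1, with $q=2$, gives a set $A$ such that $|s_A(v)-\frac12s(v)|\leqslant C$ at all atoms of $H^0$ and $\tilde H$. At those atoms,
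$$s_A(v)s_{A^c}(v)=\tfrac14s(v)^2-\{s_A(v)-\tfrac12s(v)\}^2$$
differs from $\frac14s(v)^2$ by at most $C$. The scores $s_A$ and $s_{A^c}$ involve disjoint coordinates, and $s$ vanishes at the atoms of $\tilde H$. Using this pair in the definition of $\Gamma$, we get
$$(n^{(j)}/n)\,\rho(\bar Y_j)^2\leqslant4\Gamma(\tilde H,H^0)+C.$$
Summing over $j$ and applying the Cauchy–Schwarz inequality gives $\rho(H^0)\leqslant C\{1+\Gamma(\tilde H,H^0)\}^{1/2}$. Finally, $\rho(G)\leqslant\rho(H^0)+W(G,H^0)$, so the lemma follows from (A7) and (A10). □

*Upper bounds in Theorems* 2 *and* 3. The function $\omega$ is increasing, concave and subadditive, and $\Delta(\hat G,G)\leqslant\hat\Delta(\hat G)+\hat\Delta(G)$. Theorem 1 and the definition of $\hat G$ therefore give
$$W(\hat G,G)\leqslant C\,[\,1+\rho(G)+\omega\{\hat\Delta(G)\}\,].$$
Condition on the first half of the sample. Then $\hat\Delta(G)$ is the largest of at most $p^3$ uniform errors of $r$-variate empirical distribution functions. Its expectation is at most $Cn^{-1/2}$, whatever the underlying distributions (Kiefer, 1961). By Jensen's inequality and Lemma A2,
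$$E\ell(\hat G,G)\leqslant C\Big\{b+\Big(\frac Dn\Big)^{1/2}+\Big(\frac D{nk}\Big)^{1/4}+k^{-1/2}n^{-1/(2r)}+k^{-1}\Big\}.$$
In the distribution case this is (1·1). In the density case, (3·2) makes each of the first three terms at most $CN^{-\beta}$, which gives (1·2).

The estimator can be chosen to be measurable. In the density case both criteria are continuous on fixed separable spaces, so the approximate minimisers can be taken from countable dense sets. In the distribution case, let $T_i$ round a number up to the next of $X_{1i},\ldots,X_{n_1i}$, or send it to their maximum plus 1 if there is none. The induced map on $\mathcal V$ is a contraction that fixes $L$. We may replace each $s_i$ by $s_i\circ T_i$ in the construction for Lemma 1, after which rounding $G'$ does not increase (3·1). All choices then depend only on the ranks of the data, which take finitely many values. □

*Lower bounds in Theorems* 2 *and* 3. It suffices to bound $R$ below by a multiple of each of the four terms. We use Assouad's lemma and the following form of Le Cam's method (Tsybakov, 2009, Ch. 2). Suppose every member of a family is at distance at least $\varepsilon$ from $G_0$. If the law of the sample, averaged over the family, has $\chi^2$ divergence at most 1 from its law under $G_0$, then $R\geqslant c\varepsilon$.

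Fix a nonzero smooth function $g$, compactly supported in $(0,1)^d$, with $\int g=0$ and $|g|\leqslant1$. Divide the unit cube into $D=N^d$ congruent cubes, where $N$ will now be chosen separately in each construction. For $\sigma\in\{-1,1\}^D$, let $g_\sigma$ equal a translate of $\sigma_lg(N\,\cdot)$ on the $l$th cube. Then $1+\varepsilon g_\sigma$ is an admissible density whenever $|\varepsilon|\leqslant cN^{-\beta}$. In the distribution case take $d=N=1$ throughout, and require $|\varepsilon|\leqslant\frac12$. In both cases $\|g_\sigma\|=\|g\|>0$. Let $G_U$ consist of one class with uniform marginals.

(i) *Sampling error.* Take one class, with marginal densities $1+\varepsilon g_{\sigma_i}$. The loss between two such models is a constant multiple of $\varepsilon/(kD)$ times the number of signs in which they differ. Models differing in one sign give laws for the sample whose squared Hellinger distance is at most $Cn\varepsilon^2/D$. Assouad's lemma yields $R\geqslant c\varepsilon$ when $\varepsilon$ is a small multiple of $(D/n)^{1/2}$. In the density case take $N=\lceil n^{1/(2\beta+d)}\rceil$. This gives the first term.

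(ii) *Unknown directions.* Let $G_\sigma$ have two equally likely classes, one with marginals $1+\varepsilon g_{\sigma_i}$ and the other with marginals $1-\varepsilon g_{\sigma_i}$. Then $\ell(G_\sigma,G_U)=\varepsilon\|g\|$. Write $f_\sigma$ for the mixture density and $\gamma_i=\int g_{\sigma_i}g_{\sigma_i'}$. We have
$$\int f_\sigma f_{\sigma'}=\tfrac12\prod_i(1+\varepsilon^2\gamma_i)+\tfrac12\prod_i(1-\varepsilon^2\gamma_i)\leqslant\cosh\Big(\varepsilon^2\sum_i\gamma_i\Big)\leqslant\exp\Big\{\tfrac12\varepsilon^4\Big(\sum_i\gamma_i\Big)^2\Big\}.$$
For independent uniformly distributed $\sigma$ and $\sigma'$, we have $|\sum_i\gamma_i|\leqslant|S|/D$, where $S$ is a sum of $kD$ independent signs. The averaged law of the sample therefore satisfies
$$1+\chi^2\leqslant E\exp\{n\varepsilon^4S^2/(2D^2)\}\leqslant(1-nk\varepsilon^4/D)^{-1/2}.$$
Take $\varepsilon$ to be a small multiple of $\{D/(nk)\}^{1/4}$ and, in the density case, $N=\lceil(nk)^{1/(4\beta+d)}\rceil$. This gives the second term.

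(iii) *Overlapping classes.* Give the point $-1+2j/r$ the mass $2^{1-r}\binom rj$, for $0\leqslant j\leqslant r$. The even and odd values of $j$ define distinct distributions $\nu$ and $\nu'$, each with $p$ atoms. Their moments agree up to order $r-1$, and by symmetry both have mean zero.

Form two mixtures whose classes have all marginals equal to $1+t\varepsilon g$, with $t$ distributed as $\nu$ and $\nu'$ respectively. The loss between them is a constant multiple of $\varepsilon$. Let $f$ and $f'$ be their densities, and suppose that $k\varepsilon^2\leqslant\frac14$. Expanding in the orthogonal functions $\prod_{i\in A}g(x_i)$ gives
$$\int(f-f')^2\leqslant4\sum_{m\geqslant r}\binom km\varepsilon^{2m}\leqslant C(k\varepsilon^2)^r.$$
Jensen's inequality, together with $\log(1+x)\geqslant x-x^2$ for $|x|\leqslant\frac12$, shows that $f\geqslant\exp(-k\varepsilon^2)$. The $\chi^2$ divergence for one observation is therefore at most $1/(2n)$ when $\varepsilon$ is a small multiple of $k^{-1/2}n^{-1/(2r)}$. That for the sample is then less than 1. This gives the third term.

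(iv) *Nonidentifiability.* Take two equally likely classes whose first marginals are $1\pm cg$ and whose other marginals are uniform. The data have the same law as under $G_U$, while the loss between the two mixing distributions is $c\|g\|/k$. This gives the fourth term. □

*Proof of Theorem* 4. All constants in this proof are absolute. For the lower bound put $m=\min(k,\lfloor\log_2p\rfloor)$. The uniform law on $[0,1]^k$ is also the equal mixture of the $2^m$ products obtained by confining each of the first $m$ coordinates to one half of $[0,1]$. The loss between the two representations is $m/(2k)$, so $R\geqslant m/(4k)$.

Next let class $j$ be uniform on $[j,j+1]^k$, with unknown proportions. The loss between two such mixtures is the total variation distance between their vectors of proportions. The minimax risk for that multinomial problem is at least $c\min\{1,(p/n)^{1/2}\}$, by Assouad's lemma applied to perturbations of pairs of cells.

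For the upper bound we may assume that $p\leqslant n$. We use the minimum distance method of Yatracos (1985). Put $N=\lceil(n/p)^{1/4}\rceil$. A *fit* is an $n\times k$ array of distributions with at most $p$ distinct rows, each entry being an average of $N$ point masses. Condition on the labels, and let $\Theta$ be the array of true distributions of the $X_{mi}$. Using quantiles, we can find a fit within $1/N$ of $\Theta$ in every entry.

For two fits $a$ and $a'$, let $x_{mi}$ be the smallest atom of $a_{mi}$ or $a'_{mi}$ at which their distribution functions differ most. Let $\varepsilon_{mi}$ be the sign of that difference. These quantities define a functional on arrays,
$$T(v)=(nk)^{-1}\sum_{m,i}\varepsilon_{mi}\,v_{mi}(-\infty,x_{mi}].$$
Let $\|v\|_*$ be the supremum of $|T(v)|$ over pairs of fits. It is at most the average of the $\|v_{mi}\|$, with equality when $v$ is a difference of two fits. Put $Y=(\delta_{X_{mi}})$, and let the fit $\hat a$ minimise $\|a-Y\|_*$ to within $1/N$. The triangle inequality gives
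$$(nk)^{-1}\sum_{m,i}\|\hat a_{mi}-\Theta_{mi}\|\leqslant2\|Y-\Theta\|_*+4/N.$$

For fixed data we count the possible arrays with entries $\varepsilon_{mi}I(X_{mi}\leqslant x_{mi})$. The rows of two fits can be labelled in at most $p^{2n}$ ways. Given those labels, column $i$ is determined by the order relations, for each $m$, among $X_{mi}$ and the $2N$ atoms of $a_{mi}$ and $a'_{mi}$. These relations are the signs of at most $9nN^2$ affine functions of $2pN$ real variables.

A system of $M$ affine functions of $q\leqslant M$ variables has at most $(CM/q)^q$ sign patterns. The logarithm of the number of arrays is therefore at most $2n\log p+2kpN\log(CnN/p)$. Symmetrisation and Hoeffding's inequality now give
$$E\|Y-\Theta\|_*\leqslant C\Big\{\frac{\log p}k+\frac{pN}n\log\frac{CnN}p\Big\}^{1/2}\leqslant C\Big\{\Big(\frac{\log p}k\Big)^{1/2}+\Big(\frac pn\Big)^{1/4}\Big\}.$$
Estimate $G$ by the empirical distribution of the rows of $\hat a$. The empirical distribution of the rows of $\Theta$ has expected loss at most $(p/n)^{1/2}$, and the upper bound follows. □
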